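# Which Bandits Always Learn Teamwork? A Matching-Law Characterisation of Frequency-Adjusted Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

In a teamwork game, each player's utility is a private leisure term multiplied by an evaluation common to the team. Independent bandits have been used to predict the outcomes of these games, with support from experiments on pairs. We determine exactly which action-selection rules guarantee convergence. We consider bandits with at least three arms, positive rewards, harmonic learning rates and the frequency-adjusted update of Leslie and Collins. The rule may be any locally Lipschitz, fully mixed rule that responds positively to some estimate. If it is a generalised matching law, choosing arms in proportion to a weighted power of their estimates, then the policies converge almost surely to an approximate Nash equilibrium. This holds for every team size, task type and positive evaluation, continuous or not. For every other rule, including Boltzmann selection at any temperature, there is a teamwork game in which the policies fail to converge with positive probability from every positive initialisation. These counterexamples use large teams, tailored effort levels and smooth increasing evaluations that need not be log-concave.

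## 1. Introduction

The members of a team share the credit for what they produce, but each pays for their effort alone. Predicting a team's output therefore means predicting how self-interested people adapt to one another. Since they rarely know their colleagues' abilities or preferences, it is natural to model them as learners who observe only their own rewards.

López de Aberasturi Gómez, Sierra and Sabater-Mir [1] developed this idea. They formalised Steiner's task typology [2] as a family of aggregative games, called *teamwork games*, and let independent multi-armed bandits play them with Boltzmann action selection. For pairs of agents, learned productivity closely matched equilibrium productivity. They then applied the bandits to pass/fail evaluations, which their equilibrium analysis does not cover.

The theoretical support for this method is conditional. By the work of Leslie and Collins [3], a run that converges ends at a smoothed Nash equilibrium. This leaves open whether runs converge, especially in the larger teams and irregular incentive systems for which simulation is most useful. We therefore ask: *how must a bandit choose its actions if a team of such bandits is to settle in every teamwork game?*

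### 1.1. Our contribution

We answer this question for the update rule of [3], with positive rewards, harmonic learning rates and at least three arms. We range over all action-selection rules that are locally Lipschitz, fully mixed and responsive (Definition 4.1).

- **Matching rules always converge.** If each agent plays arm $k$ with probability proportional to $b_kQ_k^{s}$, where $Q_k$ is its value estimate, the policies converge almost surely. Team size, task type and the shape of the evaluation are unrestricted. With $m$ arms and equal weights $b_k$, each agent ends up with at least a fraction $m^{-1/(s+1)}$ of its best-response payoff.

- **No other rule does.** For each remaining rule we construct a teamwork game in which convergence fails with positive probability. This covers ordinary Boltzmann selection and the normalised version in [1]. The games have additive or disjunctive tasks and smooth increasing evaluations. Their teams are large, their effort levels depend on the rule, and their evaluations need not be log-concave.

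- **The learned prediction is the game-theoretic one.** For additive tasks with continuously differentiable log-concave evaluations, the productivity learned by matching agents tends to the equilibrium productivity as the effort grid is refined and $s$ grows fast enough. This holds for every team size.

Section 2 reviews earlier work. Sections 3 and 4 define the games and the learners. Section 5 presents the characterisation, Section 6 discusses its consequences, and Section 7 concludes. Proofs are in the appendices.

## 2. Preliminaries

### 2.1. Potential games and multiplicative payoffs

If payoffs are a private factor times a common factor, the product of all the factors is an ordinal potential. This idea appears in the Cournot example of Monderer and Shapley [4]. In the terminology of Abdou et al. [5], such games are $\gamma$-potential games with a product co-measure. These facts give pure equilibria. They do not give convergence for simultaneously randomising learners, because an ordinal potential need not extend to mixed strategies [4].

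### 2.2. The matching law in psychology

Herrnstein [6] observed that animals divide their responses between options in proportion to the reinforcement obtained. Baum's generalised matching law [7] adds a multiplicative *bias* and an exponent called *sensitivity*. Applied to value estimates, this functional form is a power version of Luce's choice rule [8]. Chen, Friedman and Thisse [9] studied the corresponding equilibria in games. In our characterisation, bias and sensitivity are exactly the freedoms that guaranteed convergence leaves.

### 2.3. Multiagent multi-armed bandits and convergence

Leslie and Collins [3] established convergence results for two-player zero-sum and partnership games. In exact potential games, a wide class of smooth best responses, including Boltzmann selection, yields convergent dynamics [10, 11]. Teamwork games are generally not exact potential games, and our theorem shows that this freedom of choice disappears for them. Omitting the frequency adjustment leads to different dynamics [12, 13], which we discuss in Section 6.3.

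Integrability of the choice rule is a familiar hypothesis in convergence proofs [14]. One of our constructions shows that a strong form of it is necessary here. We use the ODE method of stochastic approximation [15] and the Łojasiewicz argument for convergence to a single point [16, 17]. Our Lyapunov function is a form of the tensor Rayleigh quotient of Lim [18].

## 3. Background: teamwork games

**Definition 3.1 (Teamwork Game).** There are $n$ players, each with arms $1,\dots,m$. The arms of player $i$ stand for distinct fractions $a_{i1},\dots,a_{im}\in[0,1)$, in any order, of a turn of length $\Delta$. With expertise $p_i\in(0,1]$, arm $k$ contributes $g_{ik}=a_{ik}p_i\Delta$. A joint choice $\mathbf k=(k_1,\dots,k_n)$ produces

$$G(\mathbf k)=\Big(\sum_i\beta_i\,g_{ik_i}^{\rho}\Big)^{1/\rho},\qquad \beta_i>0,\quad\rho\ne0,$$

with $G=0$ if $\rho<0$ and some contribution vanishes. Given a positive nondecreasing *evaluation* $\sigma$ and exponents $\alpha_i>0$, the utilities are

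$$u_i(\mathbf k)=f_{ik_i}\,S(\mathbf k),\qquad f_{ik}=\big(\Delta(1-a_{ik})\big)^{\alpha_i},\qquad S(\mathbf k)=\sigma(G(\mathbf k)).\tag{1}$$

With unit weights $\beta_i$, the task is *additive* for $\rho=1$, *conjunctive* for $\rho<1$ and *disjunctive* for $\rho>1$.

This is the model of [1] on finite effort sets, with two differences. We do not require $\sigma$ to be smooth or log-concave, so pass/fail and multi-level grading are included. We also keep rewards positive, which excludes a zero grade and the full-time action $a=1$, whose reward is always zero.

We write $S(\pi)$ for the multilinear extension of $S$ to vectors $\pi=(\pi_1,\dots,\pi_n)$. When the $\pi_j$ are policies, the expected reward of arm $k$ is

$$U_{ik}(\pi)=f_{ik}\,\frac{\partial S}{\partial\pi_{ik}}(\pi).\tag{2}$$

## 4. Multiagent multi-armed bandit learning

### 4.1. Learning agents

**Definition 4.1 (Action-Selection Rule).** A *rule* is a locally Lipschitz map $C$ from $(0,\infty)^m$ to the probability vectors with positive entries. We require it to be *responsive*: for some arm $k$ and some $Q$, some increase of $Q_k$ alone strictly increases $C_k(Q)$. A rule is *scale-free* if $C(cQ)=C(Q)$ for all $c>0$ and all $Q$.

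**Definition 4.2 (Matching Rule).** The matching rule with sensitivity $s>0$ and biases $b_k>0$, $\sum_kb_k=1$, is

$$C_k(Q)=\frac{b_kQ_k^{s}}{\sum_lb_lQ_l^{s}}.$$

Agent $i$ starts with positive estimates $Q_i^0$. In episode $t$ it independently draws an arm $k$ from its policy $\pi_i^t=C(Q_i^t)$ and observes its reward $R_i^t$, given by (1). It updates that arm only:

$$Q_{ik}^{t+1}=Q_{ik}^t+\min\Big\{1,\frac{l_i^t}{\pi_{ik}^t}\Big\}\,(R_i^t-Q_{ik}^t),\qquad l_i^t=\frac{\kappa_i}{t_0+t},\quad\kappa_i,t_0>0.\tag{3}$$

Division by $\pi_{ik}^t$ is the *frequency adjustment* of [3]. It needs no information about the teammates. The cap keeps estimates positive and is active in only finitely many episodes.

A *Nash distribution* is a profile with $\pi_i=C(U_i(\pi))$ for every $i$.

### 4.2. Mean dynamics

Let $\Phi$ be the semiflow of

$$\dot Q_i=\kappa_i\big(U_i(\pi)-Q_i\big),\qquad\pi_j=C(Q_j).\tag{4}$$

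Its rest points correspond to Nash distributions. Put $\tau_t=\sum_{v<t}1/(t_0+v)$, and let $\bar Q$ be the piecewise linear path with $\bar Q(\tau_t)=Q^t$. Let $\mathcal F_t$ denote the history before episode $t$.

**Lemma 4.1.** *Fix $T>0$ and let*

$$e_t=\sup_{\tau\ge\tau_t}\ \sup_{0\le\tau'\le T}\big|\bar Q(\tau+\tau')-\Phi_{\tau'}(\bar Q(\tau))\big|.$$

1. *There is a constant $c$ such that $\mathbb E[e_t^2\mid\mathcal F_t]\le c/t$ for all large $t$. Almost surely, $e_t=O(t^{-1/4})$.*
2. *Almost surely, if $\pi^t\to\pi$, then $Q^t\to U(\pi)$ and $\pi$ is a Nash distribution.*

Appendix A gives the proof, which also applies when agents use different rules.

## 5. Convergence in teamwork games

**Theorem 5.1.** *Let $m\ge3$. Suppose that all agents use the update (3), with a common rule $C$ and a common learning rate $\kappa/(t_0+t)$.*

1. *If $C$ is a matching rule, then in every teamwork game and from all positive initial estimates, the policies converge almost surely to a Nash distribution.*
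2. *If $C$ is any other rule, there is a teamwork game in which, for all positive initial estimates and all $\kappa,t_0>0$, the policies fail to converge with positive probability. This game has an additive or disjunctive task, unit weights, a common exponent $\alpha$, and a smooth, strictly increasing evaluation.*

Part 1 follows from Proposition 5.1. Part 2 follows from Lemma 5.1 and Propositions 5.2 and 5.3.

### 5.1. Matching rules: all task types

**Proposition 5.1.** *Consider any finite game with utilities $u_i(\mathbf k)=f_{ik_i}S(\mathbf k)$, where $f$ and $S$ are positive. Let agent $i$ use (3) and a matching rule, with its own parameters $\kappa_i$, $s_i$ and $b_{ik}$. Then $\pi^t$ converges almost surely to a Nash distribution $\pi$, and*

$$\sum_k\pi_{ik}U_{ik}(\pi)\ \ge\ \big(\min_kb_{ik}\big)^{1/(s_i+1)}\,\max_kU_{ik}(\pi)\qquad\text{for every }i.\tag{5}$$

The limit may depend on the run. The bound (5) does not depend on team size or on the evaluation. For example, unbiased agents with $100$ arms and $s=1000$ obtain more than $99.5\%$ of their best-response payoff.

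The proof, in Appendix B, shows that the selfish agents jointly increase a single quantity. At high sensitivity, this quantity approaches the expected evaluation multiplied by the product of the *harmonic* means of the agents' leisure factors.

### 5.2. A criterion for failure

For the rest of this section the $\kappa_i$ are equal. Rescaling time, we take them to be $1$ in (4).

**Definition 5.1 (Trap).** A compact set $\mathcal K$ of positive estimates is a *trap* if:

- (T1) $\Phi_T(\mathcal K)\subset\operatorname{int}\mathcal K$ for some $T>0$;
- (T2) $\mathcal K$ contains no rest point of (4);
- (T3) $U(\pi')\in\operatorname{int}\mathcal K$ for some fully mixed profile $\pi'$.

By compactness and continuous dependence, a trap survives small changes in the rewards.

**Lemma 5.1.** *If a game has a trap, then for all positive initial estimates and all $\kappa,t_0>0$, the policies fail to converge with positive probability.*

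The proof is in Appendix A.

### 5.3. Rules that depend on the scale of rewards: additive tasks

**Proposition 5.2.** *If a rule is not scale-free, it has a trap in some teamwork game with an additive task, a common exponent $\alpha$ and a smooth, strictly increasing evaluation.*

Teammates can multiply all of an agent's rewards by the same factor without changing which arm is best. An agent that reacts to this factor changes its effort, and so rescales everybody else's rewards in turn. Appendix C builds two subteams that react in opposite directions and form an oscillator.

Ordinary Boltzmann selection, $C_k\propto\exp(Q_k/\tau)$, falls under this proposition at every temperature $\tau$.

### 5.4. Scale-free rules: disjunctive tasks

**Proposition 5.3.** *Let $m\ge3$ and $\alpha>0$. If a rule is scale-free but is not a matching rule, it has a trap in some teamwork game with a disjunctive task, common exponent $\alpha$ and a smooth, strictly increasing evaluation.*

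Under such a rule, the odds between some pair of arms depend on the estimate of a third. Appendix D uses two large subteams to create an attracting ring of almost stationary states. One further agent then produces a drift around the ring through this dependence.

The rule of [1], $C_k\propto\exp\big(Q_k/(\tau\max_lQ_l)\big)$, is scale-free. Its odds are bounded, so it is not a matching rule and the proposition applies. The same is true of a matching rule mixed with any fixed positive amount of uniform exploration.

## 6. Discussion

### 6.1. Consistency with game-theoretic predictions

For additive tasks, the agreement between learned and equilibrium productivity that [1] observed in pairs has the following counterpart for teams of any size.

**Corollary 6.1.** *Fix a team, an additive task and a positive, continuously differentiable, log-concave evaluation. The game with efforts in $[0,1]$ has a unique Nash equilibrium $\hat{\mathbf a}$, even among mixed profiles. Let unbiased matching agents of sensitivity $s$ use (3) on the grid $\{0,1/m,\dots,(m-1)/m\}$. As $m\to\infty$ and $s/\log m\to\infty$, their limiting policies converge weakly to $\hat{\mathbf a}$, and their expected productivity converges to $G(\hat{\mathbf a})$.*

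Appendix E gives the proof. The logistic evaluations of [1] satisfy the hypotheses.

### 6.2. Pass/fail assessment

Proposition 5.1 applies directly to a pass/fail evaluation with a positive failing grade. If the failing grade is zero, each agent can add $\epsilon f_{ik}$ to its observed reward, which replaces $\sigma$ by $\sigma+\epsilon$. Learning then converges, and (5) holds in the original game up to an additive error $\epsilon\Delta^{\alpha_i}$.

### 6.3. The role of frequency adjustment

The experiments in [1] omit the division by $\pi_{ik}^t$. The mean dynamics then become $\dot Q_{ik}=\pi_{ik}(U_{ik}-Q_{ik})$, and even a matching rule can lose stability.

Take identical unbiased agents, an additive task, $p_i=\Delta=1$ and $\sigma(G)=e^{\theta G}$. The unique Nash distribution has $\pi_k\propto(f_ke^{\theta a_k})^s$. Choose $\theta$ so large that $\pi_k$ increases with $a_k$, and let $y$ be the distribution with $y_k\propto\pi_ke^{\theta a_k}$. A relative perturbation $w$ of the estimates, common to all agents, obeys the linearised equation

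$$\dot w_k=\pi_k\big[(n-1)s\,(y-\pi)\cdot w-w_k\big].$$

Hence $\lambda>0$ is an eigenvalue whenever

$$(n-1)s\sum_k(y_k-\pi_k)\frac{\pi_k}{\lambda+\pi_k}=1.$$

The sum is positive because $y$ shifts weight towards higher efforts, and it vanishes as $\lambda\to\infty$. For large $n$ there is therefore a positive root, and the unique rest point is unstable.

## 7. Conclusions, limitations, and future work

Among the frequency-adjusted bandits considered here, the generalised matching law is the only action-selection rule that converges in every teamwork game. A functional form introduced to describe animal choice is thus forced by a requirement on collective learning. Adopting it, together with frequency adjustment, gives the simulation method of [1] a convergence guarantee for arbitrary teams and positive evaluations.

The results have limitations. Convergence is asymptotic, and we do not bound the number of episodes required. The counterexamples use large teams and tailored effort levels. The fluctuations of each individual policy, and the probability of failure, may be small. These examples therefore do not conflict with the two-agent experiments of [1]. It remains open which rules always converge when the evaluation must be log-concave, and which equilibrium matching agents select when there are several.

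## Appendix A. Proof of Lemmas 4.1 and 5.1

**Lemma 4.1.** Take a compact box of positive vectors whose coordinate range contains all initial estimates and all rewards. Both (3) and (4) preserve it. On this box the policies are bounded away from zero, so the cap is inactive after a deterministic time. From then on,

$$Q^{t+1}=Q^t+\frac{H(Q^t)+M^{t+1}}{t_0+t},$$

where $H$ is the Lipschitz vector field in (4) and the $M^{t+1}$ are bounded martingale differences. Gronwall's inequality, as in [15, Proposition 4.1], gives

$$e_t\le c\Big(\frac1t+\sup_{u\ge t}\Big|\sum_{v=t}^u\frac{M^{v+1}}{t_0+v}\Big|\Big).$$

Doob's inequality yields the moment bound. Since $e_t$ is nonincreasing, the Borel–Cantelli lemma along $t=2^j$ yields $e_t=O(t^{-1/4})$.

For part 2, the tails $Z^t=\sum_{v\ge t}M^{v+1}/(t_0+v)$ exist and tend to zero almost surely. If $\pi^t\to\pi$, then $Y^t=Q^t-U(\pi)+Z^t$ satisfies $Y_i^{t+1}=(1-l_i^t)Y_i^t+o(l_i^t)$. Hence $Y^t\to0$, and continuity of the rule gives $\pi_i=C(U_i(\pi))$. ∎

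**Lemma 5.1.** Suppose first that the arms were drawn independently from the profile $\pi'$ of (T3), while (3) were applied unchanged. Then $X_t=(Q_{ik}^t-U_{ik}(\pi'))^2$ would satisfy

$$\mathbb E[X_{t+1}\mid\mathcal F_t]\le(1-c_1/t)X_t+c_2/t^2$$

for large $t$, with $c_1,c_2>0$. By supermartingale convergence, $X_t$ would converge and $\sum_t X_t/t$ would be finite, so $X_t\to0$ almost surely.

There is thus a sequence of joint choices along which $Q^t\to U(\pi')$. Each of its finite prefixes has positive probability in the actual process. Consequently $\mathbb P(Q^t\in\mathcal K)>0$ for all large $t$.

Let $\zeta>0$ be the distance from $\Phi_T(\mathcal K)$ to the complement of $\mathcal K$. For large $t$, Lemma 4.1 gives $\mathbb P(e_t<\zeta\mid\mathcal F_t)\ge1/2$. On the event $\{Q^t\in\mathcal K,\ e_t<\zeta\}$, which has positive probability, induction gives $\bar Q(\tau_t+jT)\in\mathcal K$ for every $j\ge0$. If the policies converged, the estimates would converge to a rest point in $\mathcal K$, contrary to (T2). ∎

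## Appendix B. Proof of Proposition 5.1

Throughout, $c$ denotes a positive constant that may change between occurrences and may depend on the sample path.

**Step 1: a Lyapunov function.** In the coordinates $P_{ik}=Q_{ik}/f_{ik}$, equations (2) and (4) give

$$\dot P_i=\kappa_ih_i,\qquad h_i=\nabla_iS(\pi)-P_i.$$

Define the weighted norms

$$N_i(P_i)=\Big(\sum_kb_{ik}f_{ik}^{s_i}P_{ik}^{s_i+1}\Big)^{1/(s_i+1)}.$$

The matching rule says precisely that $\nabla N_i=r_i\pi_i$ for a scalar $r_i>0$. The Hessian $H_i=\nabla^2N_i$ is positive semidefinite by convexity, and $H_iP_i=0$ by homogeneity. Set

$$V(P)=\log S\big(\nabla N_1(P_1),\dots,\nabla N_n(P_n)\big).$$

This function is real analytic on positive vectors. Multilinearity of $S$ gives

$$\nabla_{P_i}V=\frac{H_i\nabla_iS(\pi)}{r_iS(\pi)}=\frac{H_ih_i}{r_iS(\pi)},\qquad\dot V=\sum_i\kappa_i\frac{h_i^\top H_ih_i}{r_iS(\pi)}.$$

We have $|H_ih_i|^2\le\|H_i\|\,h_i^\top H_ih_i$. Moreover, $\pi_i$ is the normalisation of $\nabla N_i$, whose time derivative is $\kappa_iH_ih_i$. On the invariant box of Appendix A it follows that

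$$|\nabla V|^2\le c\,\dot V,\qquad|\dot\pi|\le c\,|\nabla V|.\tag{6}$$

**Step 2: convergence to one profile.** Fix a sample path on which Lemma 4.1 holds with $T=1$. Write $P^{(j)}$ for the interpolated state at time $\tau=j$, and put

$$V_j=V(P^{(j)}),\qquad d_j=\big(V(\Phi_1P^{(j)})-V_j\big)^{1/2}.$$

Since $\tau_t=\log t+O(1)$, the tracking error on $[j,j+1]$ is $O(e^{-j/4})$. By (6) and Cauchy–Schwarz, the policies vary by at most $c(d_j+e^{-j/4})$ on that interval. It suffices to show that $\sum_jd_j<\infty$.

We have $V_{j+1}\ge V_j+d_j^2-ce^{-j/4}$. As $V$ is bounded, $V_j$ tends to a limit $V_\infty$ and $d_j\to0$.

The Łojasiewicz gradient inequality [19] states that near any point $P^*$, a real analytic function satisfies $|V-V(P^*)|^\theta\le c|\nabla V|$ for some $\theta\in[1/2,1)$. By compactness, one such $\theta$ gives $|V-V_\infty|^\theta\le c|\nabla V|$ wherever in the box $V$ is close enough to $V_\infty$.

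By (6), the unit-time trajectory from $P^{(j)}$ contains a point with $|\nabla V|\le cd_j$. At that point $|V-V_j|\le d_j^2$. Therefore $|V_j-V_\infty|^\theta\le cd_j$ for large $j$.

Let $W_j=V_\infty-V_j+c'e^{-j/4}$, with $c'$ so large that

$$W_j-W_{j+1}\ge d_j^2+e^{-j/4}.$$

Then $W_j$ decreases to zero, and $W_j^\theta\le c(d_j+e^{-j/8})\le c(W_j-W_{j+1})^{1/2}$. By concavity,

$$W_j^{1-\theta}-W_{j+1}^{1-\theta}\ \ge\ (1-\theta)\frac{W_j-W_{j+1}}{W_j^\theta}\ \ge\ \frac{d_j}{c}.$$

Summing gives $\sum_jd_j<\infty$. The policies converge, and the limit is a Nash distribution by Lemma 4.1.

**Step 3: the payoff bound.** Drop the index $i$. Jensen's inequality gives $\sum_kb_kU_k^s\le(\sum_kb_kU_k^{s+1})^{s/(s+1)}$. Hence

$$\sum_k\pi_kU_k=\frac{\sum_kb_kU_k^{s+1}}{\sum_kb_kU_k^s}\ge\Big(\sum_kb_kU_k^{s+1}\Big)^{1/(s+1)},$$

which implies (5). ∎

## Appendix C. Proof of Proposition 5.2

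By Rademacher's theorem, $C$ is differentiable almost everywhere. At a point of differentiability, define the *elasticity matrix* $E_{kl}=\partial\log C_k/\partial\log Q_l$. Multiplying each $Q_l$ by $1+\delta w_l$ multiplies $C_k$ by

$$1+\delta(Ew)_k+o(\delta),\tag{7}$$

uniformly for bounded $w$. We take $\Delta=1$ and write $\mathbf 1$ for the all-ones vector.

**Step 1: the base point.** If $E\mathbf 1$ vanished almost everywhere, $C$ would be constant on almost every ray, and hence scale-free by continuity. So there is a point of differentiability $Q^*$, with distinct coordinates, at which $e=E\mathbf 1\ne0$. Put $\pi^*=C(Q^*)$. Since $\pi^*\cdot e=0$, the vector $e$ has entries of both signs.

Distinct exponential functions are linearly independent, so we can choose $\alpha>0$ with

$$\Sigma=\sum_k\pi_k^*e_k\,(Q_k^*)^{1/\alpha}\ne0.$$

Choose an arm $k^*$ for which $e_{k^*}$ has the sign of $\Sigma$.

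**Step 2: two kinds of agent.** Fix $c$ with $cQ_k^*>1$ for all $k$. For large $\theta$, the equation

$$(1-a)^\alpha e^{\theta a}=cQ_k^*$$

has a root in $(0,1/2)$ and a root in $(1/2,1)$. Define the efforts $a_k$ of a *core* agent by taking the second root for $k=k^*$ and the first root otherwise. Put

$$Z=\sum_k\pi_k^*e^{\theta a_k},\qquad P_k=e^{\theta a_k}/Z,\qquad y_k=\pi_k^*P_k,\qquad\gamma=y\cdot e.$$

As $\theta\to\infty$, the quantity $e^{\theta a_k}$ stays bounded for $k\ne k^*$ and diverges for $k=k^*$. Thus $Z\to\infty$ and $\gamma\to e_{k^*}$. Fix $\theta$ so large that $\gamma\Sigma>0$ and $Z>c\max_kQ_k^*$.

Define the efforts $a_k'$ of a *crowd* agent by $(1-a_k')^\alpha=cQ_k^*/Z$. Put

$$\mu=\sum_k\pi_k^*a_k',\qquad\mu'=\sum_k\pi_k^*e_ka_k'=-(c/Z)^{1/\alpha}\Sigma.$$

Then $\gamma\mu'<0$.

Let the number $N$ of core agents be $1$ if $\gamma<-1/2$. Otherwise take $N>(1+\gamma)^2/\gamma^2$. In both cases, with $K=2-(N-1)\gamma$,

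$$\omega^2:=N\gamma^2-(1+\gamma)^2=-1-\gamma K>0.$$

In particular, $K$ has the sign of $\mu'$. Also, $1+\gamma>0$ whenever $N\ge2$.

**Step 3: the evaluation.** For small $\epsilon>0$, let $h$ be a bounded smooth function whose derivative is bounded and everywhere has the sign of $K$. Require that

$$h(z)=(K+\epsilon)z-z^3$$

on a neighbourhood of zero that does not depend on $\epsilon$. We fix $\epsilon$ in Step 5 and then take $\delta>0$ small.

Use $M=\lceil\delta^{-4}\rceil$ crowd agents, and let $\bar a$ be their average realised effort. Define

$$S=\frac Zc\,\psi(\bar a)\prod_{j\in\mathrm{core}}P_{k_j},\qquad\psi(a)=1+\delta\,h\Big(\frac{a-\mu}{\delta\mu'}\Big).$$

For small $\delta$, the function $\psi$ is positive and strictly increasing.

Let $\zeta$ be the smallest gap between distinct values of the core's total effort. Give the core expertise $1$ and the crowd expertise $p<\min\{1,\zeta/M\}$. The additive outcome $G$ then orders joint choices first by the core's total effort and next by $\bar a$. So does $S$, once $\sup\psi/\inf\psi<e^{\theta\zeta}$. Hence $S$ is a strictly increasing function of $G$ on its finite range. Interpolation gives a smooth, strictly increasing, positive $\sigma$.

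**Step 4: the limiting dynamics.** Our choices give

$$U_{ik}=Q_k^*\;\mathbb E[\psi(\bar a)\mid k_i=k]\prod_{j\in\mathrm{core}\setminus\{i\}}(\pi_j\cdot P)$$

for both kinds of agent. Write $Q_{ik}=Q_k^*(1+\delta w_{ik})$, and let $\bar w$ be the crowd's average of the vectors $w_i$. By (7),

$$\pi_j\cdot P=1+\delta\,\eta\cdot w_j+o(\delta),\qquad\mathbb E\bar a=\mu+\delta\mu'\,\nu\cdot\bar w+o(\delta),$$

where the fixed vectors $\eta$ and $\nu$ satisfy $\eta\cdot\mathbf 1=\gamma$ and $\nu\cdot\mathbf 1=1$.

The Lipschitz constant of $\psi$ does not depend on $\delta$. The standard deviation of $\bar a$ is at most $\delta^2$, and fixing one arm changes $\bar a$ by at most $1/M$. Therefore $\mathbb E[\psi(\bar a)\mid k_i=k]=1+\delta h(\nu\cdot\bar w)+o(\delta)$, and

$$\dot w_i=\Big(\sum_{j\in\mathrm{core}\setminus\{i\}}\eta\cdot w_j+h(\nu\cdot\bar w)\Big)\mathbf 1-w_i+o(1).\tag{8}$$

As $\delta\to0$, the error vanishes uniformly in $i$ and over states with $\max_i|w_i|$ bounded.

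Without the error, the core vectors and $\bar w$ obey a closed *reduced system* whose dimension does not depend on $\delta$. Each crowd deviation $w_i-\bar w$ decays at rate $1$.

**Step 5: an attracting cycle.** The reduced system preserves the plane on which every core vector equals $v\mathbf 1$ and $\bar w=z\mathbf 1$. Modulo this plane the system is linear. Its eigenvalues there are $-1$ and, if $N\ge2$, $-1-\gamma$, so they are negative. On the plane,

$$\dot v=(N-1)\gamma v+h(z)-v,\qquad\dot z=N\gamma v+h(z)-z.$$

Eliminating $v$ and writing $z=\sqrt\epsilon\,X$ gives, near the origin,

$$\ddot X+\omega^2X=\epsilon\big[(1-3X^2)\dot X+(1+\gamma)(X-X^3)\big].$$

This is a weakly nonlinear van der Pol–Duffing oscillator. Its averaged amplitude equation is $\dot r=\frac\epsilon2\,r\,(1-\frac34r^2)$, which has a simple attracting zero at $r=2/\sqrt3$. By the averaging theorem [20, Chapter 4], such a zero yields a hyperbolic attracting periodic orbit for small $\epsilon$. The orbit has size $O(\sqrt\epsilon)$ in $(v,z)$. Since the transverse eigenvalues are negative, it is also asymptotically stable in the reduced system.

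The image of the map

$$(v,z)\mapsto\big((N-1)\gamma v+h(z),\ N\gamma v+h(z)\big)\tag{9}$$

contains a neighbourhood of the origin that does not depend on $\epsilon$, because $\gamma K\neq0$. Fix $\epsilon$ so small that the periodic orbit exists and lies in this image.

**Step 6: the trap.** Let $\mathcal K_0$ be a compact neighbourhood of the orbit inside its basin of attraction. It contains no rest point of the reduced system, whose flow maps it into its interior at some time $T\ge1$. Let $\mathcal K$ consist of the states whose reduced coordinates lie in $\mathcal K_0$ and whose crowd deviations satisfy $|w_i-\bar w|\le1$.

By (8) and Gronwall's inequality, the reduced coordinates follow the reduced flow up to $o(1)$ on $[0,T]$. The deviations at time $T$ are at most $e^{-T}+o(1)$. This gives (T1) for small $\delta$.

The reduced vector field is bounded away from zero on $\mathcal K_0$, which gives (T2).

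Finally, take a preimage $(v,z)$ under (9) of a point of the orbit. Let $\pi'$ be the profile obtained with $w_i=v\mathbf 1$ in the core and $w_i=z\mathbf 1$ in the crowd. By Step 4, the coordinates of $U(\pi')$ are within $o(1)$ of that point, with zero crowd deviations. This gives (T3). ∎

## Appendix D. Proof of Proposition 5.3

**Step 1: dependence on a third arm.** Suppose that, almost everywhere, $E_{kq}=E_{lq}$ for all distinct arms $k,l,q$. Then the locally Lipschitz function $\log(C_k/C_l)$ depends only on $Q_k$ and $Q_l$. Since $C$ is scale-free, it equals $\varphi_{kl}(\log(Q_k/Q_l))$ for a continuous function $\varphi_{kl}$. These functions satisfy

$$\varphi_{kl}(u)+\varphi_{lq}(v)=\varphi_{kq}(u+v)\qquad\text{for all real }u,v.$$

Subtracting their values at zero reduces this to Cauchy's equation, so they are affine with a common slope $s$. Thus $C_k\propto b_kQ_k^s$, and responsiveness gives $s>0$. This contradicts the hypothesis.

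After relabelling the arms, there is therefore a point of differentiability $Q_0^\circ$ whose elasticity matrix has $E_{13}\ne E_{23}$.

**Step 2: the form of the game.** Each agent $i$ will be specified by:

- a base point $Q_i^\circ$, with $\pi_i^\circ=C(Q_i^\circ)$;
- a positive vector $P_i$ with $\pi_i^\circ\cdot P_i=1$, defining the distribution $y_{ik}=\pi_{ik}^\circ P_{ik}$;
- vectors $\phi_{ik}\in\mathbb R^2$ with $\sum_ky_{ik}\phi_{ik}=0$, and a small number $\delta_i>0$.

With $d\theta$ the uniform probability measure on the unit circle in $\mathbb R^2$, set

$$f_{ik}=\frac{Q_{ik}^\circ}{P_{ik}},\qquad S(\mathbf k)=\int\prod_iP_{ik_i}\big(1+\delta_i\,\theta\cdot\phi_{ik_i}\big)\,d\theta.\tag{10}$$

Step 7 will realise these utilities as a teamwork game. For a policy profile, put

$$\xi_j=\frac{\sum_k\pi_{jk}P_{jk}\phi_{jk}}{\pi_j\cdot P_j}.$$

Let $\mu$ be the mean of $\theta$ under the density proportional to $\prod_j(1+\delta_j\theta\cdot\xi_j)$. Let $\mu_i$ be the corresponding mean when factor $i$ is omitted. Then

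$$U_{ik}=c_i\,Q_{ik}^\circ\,(1+\delta_i\,\mu_i\cdot\phi_{ik}),\qquad c_i=\int\prod_{j\ne i}(\pi_j\cdot P_j)(1+\delta_j\theta\cdot\xi_j)\,d\theta.\tag{11}$$

**Step 3: the agents.** The team consists of agent $0$ and two groups.

*Agent $0$* has the base point from Step 1 and $\delta_0=\epsilon$. Choose $P_{0k}$ to increase in $k$ so steeply that $f_{0k}$ strictly decreases. This allows an open set of distributions $y=y_0$. With $\mathbf e_k$ the standard basis of $\mathbb R^m$, take the two coordinates of $\phi_0$ to be

$$\phi^1=\frac{\mathbf e_1}{y_1}-\frac{\mathbf e_3}{y_3},\qquad\phi^2=\frac{\mathbf e_2}{y_2}-\frac{\mathbf e_3}{y_3}.$$

The $2\times2$ matrix $B_{dd'}=\sum_ky_k\phi^d_k(E\phi^{d'})_k$ satisfies

$$B_{12}-B_{21}=\frac{E_{12}-E_{32}}{y_2}-\frac{E_{21}-E_{31}}{y_1}-\frac{E_{13}-E_{23}}{y_3}.$$

By Step 1 we can choose $y$ so that this is nonzero. Rotating the vectors $\phi_{0k}$ to diagonalise the symmetric part of $B$, we obtain

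$$B=D+\chi J,$$

where $D$ is diagonal, $J$ is rotation by a right angle, and $\chi\ne0$.

*Group $d\in\{1,2\}$* has $N_d$ identical members. By responsiveness there is a point of differentiability $Q^*$, with distinct coordinates, and an arm $k^*$ such that

$$\varkappa:=\frac{\partial}{\partial\log Q_{k^*}}\log\frac{C_{k^*}}{1-C_{k^*}}\,(Q^*)>0.$$

Both groups use the base point $Q^*$. For a member $i$ of group $d$, let $P_{ik}$ be proportional to $L_d$ for $k=k^*$ and to $1$ otherwise. Write $q_d=y_{ik^*}$. Let $\phi_{ik}$ have $d$-th coordinate $\mathbb 1[k=k^*]-q_d$ and other coordinate zero. Define the group's common value $\delta_i=\delta_{(d)}$ by

$$N_d\,\delta_{(d)}^2\,q_d(1-q_d)\,\varkappa=4-\epsilon^2D_{dd}.\tag{12}$$

Put $\Lambda=2P_{0m}/P_{01}$. Given $\epsilon$, choose the following in order:

$$L_1>\max\Big\{2\Lambda,\ \frac{\max_kQ_k^*}{\min_kQ_k^*}\Big\},\qquad N_1\text{ large},\qquad L_2>2\Lambda(2L_1)^{N_1},\qquad N_2\text{ large}.\tag{13}$$

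By (12), this lets us make $\delta_{(1)}$ and $\delta_{(2)}$ as small as we wish. All error bounds below are uniform in $L_d$ and $N_d$.

**Step 4: the dynamics.** By (11), $U(\pi)$ always lies in the linear space $\mathcal V$ spanned by states of the form

$$Q_{ik}=\ell_i\,Q_{ik}^\circ\,(1+\delta_i\,u_i\cdot\phi_{ik}).$$

Under (4), $\mathcal V$ is invariant and the component orthogonal to it decays at rate $1$. For a member of group $d$, only the $d$-th coordinate of $u_i$ matters, so we regard $u_i$ as that scalar. In these coordinates, with $\lambda_i=c_i/\ell_i$,

$$\frac{d}{d\tau}\log\ell_i=\lambda_i-1,\qquad\dot u_0=\lambda_0(\mu_0-u_0),\qquad\dot u_i=\lambda_i(\mu_{i,d}-u_i)\quad(i\text{ in group }d).\tag{14}$$

Since $C$ is scale-free, the policies do not depend on the $\ell_i$. Suppose that all $|u_i|\le2$. By (7), $\pi_{ik}/\pi_{ik}^\circ=1+O(\delta_i)$. Hence $\pi_i\cdot P_i=1+O(\delta_i)$ and $\xi_i=O(\delta_i)$, and so

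$$\mu_i=\mu+O(\delta_i^2),\qquad c_i=S(\pi)\,\big(1+O(\delta_i)\big).\tag{15}$$

For agent $0$, (7) gives $\xi_0=\epsilon Bu_0+o(\epsilon)$.

For a member of group $d$, the odds of $k^*$ are their base value times $1+\delta_i(\varkappa u_i+o(1))$. Weighting by $P_i$ multiplies these odds by a constant. The only possibly nonzero coordinate of $\xi_i$ is therefore

$$\xi_{i,d}=\delta_i\,q_d(1-q_d)\,(\varkappa u_i+o(1)).$$

Let $\bar u_d$ be the average of $u_i$ over group $d$. By (12),

$$\sum_{i\in\text{group }d}\log(1+\delta_i\theta\cdot\xi_i)=(4-\epsilon^2D_{dd})\,\theta_d\bar u_d+o(1)\qquad(\delta_{(d)}\to0).$$

In (13), take each $N_d$ so large that this error is at most $\epsilon^3$ and $\delta_{(d)}\le\epsilon^2$. Then, uniformly as $\epsilon\to0$,

$$\mu=F\big((4I-\epsilon^2D)\bar u+\epsilon^2Bu_0\big)+o(\epsilon^2),\qquad F(z)=\frac{\int\theta\,e^{\theta\cdot z}d\theta}{\int e^{\theta\cdot z}d\theta}.\tag{16}$$

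The map $F$, familiar from the mean-field plane rotator model, is Lipschitz and satisfies $|F|<1$. By symmetry, $F(z)=A(|z|)z$, where $A$ is positive and continuous and $A(0)=1/2$. Hence $4A(4)<1$, and we can fix $r\in(0,1)$ with $4A(4r)>1$.

**Step 5: conditions (T1) and (T3).** Choose positive numbers $\underline\ell<\inf_\pi c_0$ and $\overline\ell>\sup_\pi c_0$. For small $\eta>0$, let $\mathcal K_{\mathcal V}\subset\mathcal V$ be defined by

$$r\le|u_0|\le1,\qquad\underline\ell\le\ell_0\le\overline\ell,\qquad|u_i-u_{0,d}|\le\eta,\qquad|\log(\ell_i/\ell_0)|\le\eta^2,$$

where the last two conditions apply to every member $i$ of each group $d$. On this set, (14)–(16) give

$$\begin{aligned}
\lambda_0^{-1}\,\dot u_0&=F(4u_0)-u_0+O(\eta+\epsilon),\\
\lambda_0^{-1}\,\tfrac{d}{d\tau}(u_i-u_{0,d})&=-(u_i-u_{0,d})+O(\eta^2+\epsilon),\\
\lambda_0^{-1}\,\tfrac{d}{d\tau}\log(\ell_i/\ell_0)&=\ell_0/\ell_i-1+O(\epsilon).
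\end{aligned}$$

Also $\dot\ell_0=c_0-\ell_0$. Fix $\eta$ small and then take $\epsilon$ much smaller than $\eta^2$. The vector field points strictly inwards across every boundary face, so $\Phi_1$ maps $\mathcal K_{\mathcal V}$ into its relative interior.

Let $\mathcal K$ be the sum of $\mathcal K_{\mathcal V}$ and a sufficiently small closed ball in $\mathcal V^\perp$. Continuity of the flow and decay of the orthogonal component give (T1).

By the intermediate value theorem there is $u^*$ with $F(4u^*)=u^*$ and $r<|u^*|<1$. Let $\pi'$ be the profile with $u_0=u^*$ and $u_i=u_d^*$ in group $d$. By (11), the coordinates of $U(\pi')$ are the $c_i$ and the relevant components of the $\mu_i$. By (15) and (16), $c_i/c_0=1+O(\epsilon)$ and $\mu_i=u^*+O(\epsilon)$. This gives (T3).

**Step 6: condition (T2).** Every rest point lies in $\mathcal V$. At a rest point in $\mathcal K_{\mathcal V}$, (14) and (15) give $u_0=\mu+O(\epsilon^2)$ and $\bar u=\mu+O(\epsilon^4)$. The terms involving $D$ cancel in (16), leaving

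$$\mu=F(z)+o(\epsilon^2),\qquad z=4\mu+\epsilon^2\chi J\mu.$$

Taking the inner product with $J\mu$ gives

$$0=\epsilon^2\chi\,A(|z|)\,|\mu|^2+o(\epsilon^2).$$

Here $\chi\ne0$, $|\mu|\ge r/2$, and $A(|z|)$ is bounded away from zero. This is impossible for small $\epsilon$, so $\mathcal K$ is a trap.

**Step 7: realisation as a disjunctive task.** Let $n_d$ be the number of members of group $d$ who play $k^*$. For each $\theta$, the integrand in (10) is a positive constant times

$$R_2^{\,n_2}\,R_1^{\,n_1}\,P_{0k_0}(1+\epsilon\,\theta\cdot\phi_{0k_0}),\qquad R_d\in[L_d/2,\,2L_d].$$

For small $\epsilon$, the factor belonging to agent $0$ increases in $k_0$ and varies by a ratio of at most $\Lambda$. By (13), the integrand increases in the lexicographic order of $(n_2,n_1,k_0)$. Hence $S$ depends only on this triple and increases in the same order.

Multiplying one agent's leisure factors by a constant only rescales that agent's estimates in (4), because $C$ is scale-free. This preserves the existence of a trap. We may therefore take $\Delta=1$ and define efforts in $(0,1)$ by $(1-a_{ik})^\alpha=t_if_{ik}$, with small constants $t_i>0$ that are equal within each group.

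By (13), $k^*$ is the strictly highest effort of every group member. Let $\vartheta<1$ be the largest ratio $a_{ik}/a_{ik^*}$ over group members $i$ and arms $k\ne k^*$. Take agent $0$'s constant so small that $a_{01}/a_{0m}>\vartheta$. Then choose the expertise levels so that the groups' contributions $g_{(1)},g_{(2)}$ at $k^*$ lie just above $g_{0m}$, with

$$g_{(2)}>g_{(1)}>g_{0m}>\dots>g_{01}>\text{every other contribution}.$$

With unit weights and large $\rho$, the $\rho$-th power of each term in this chain exceeds $n$ times that of the next. Any lexicographic increase of $(n_2,n_1,k_0)$ then strictly increases $G$. Thus $S$ is a nondecreasing function of $G$ on its finite range. An arbitrarily small perturbation makes it the restriction of a smooth, strictly increasing, positive evaluation, and the trap survives this perturbation. ∎

## Appendix E. Proof of Corollary 6.1

The function

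$$\Psi(\mathbf a)=\log\sigma(G(\mathbf a))+\sum_i\alpha_i\log(1-a_i)$$

is strictly concave on $[0,1)^n$ and has a unique maximiser $\hat{\mathbf a}$. Since $\Psi-\log u_i$ does not depend on $a_i$, this maximiser is a Nash equilibrium.

Consider any mixed equilibrium. Every effort in its supports is a best response and is therefore below $1$. The supports are compact, so they are bounded away from $1$. For each such effort $a_i$, the first-order condition in the direction of $\hat a_i$, divided by the leisure factor, reads

$$\mathbb E_{\mathbf a_{-i}}\big[\sigma(G(\mathbf a))\,\partial_i\Psi(\mathbf a)\big]\,(\hat a_i-a_i)\le0.$$

Integrating over $a_i$, summing over $i$ and using concavity gives

$$0\ \ge\ \mathbb E\big[\sigma(G(\mathbf a))\,\nabla\Psi(\mathbf a)\cdot(\hat{\mathbf a}-\mathbf a)\big]\ \ge\ \mathbb E\big[\sigma(G(\mathbf a))\,(\Psi(\hat{\mathbf a})-\Psi(\mathbf a))\big].$$

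Hence $\mathbf a=\hat{\mathbf a}$ almost surely.

Now take any sequence of learned limits with $m\to\infty$ and $s/\log m\to\infty$. The factor in (5) tends to $1$, the grids become dense, and the utilities are continuous on $[0,1]^n$. Every weak accumulation point is therefore a mixed equilibrium, and so equals $\hat{\mathbf a}$. Compactness gives weak convergence, and continuity of $G$ gives convergence of expected productivity. ∎
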